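# On the Exact Depth of Coupling Flows in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing flows build an invertible map out of layers that each change only some of the coordinates. Such compositions are known to be universal, but the universality theorems do not say how many layers a given map needs. We ask for the least number of layers when every layer may be arbitrarily expressive, and we determine it for maps of the square.

A diffeomorphism that is not itself a layer needs exactly $\lfloor 2A/\pi\rfloor+2$ coupling layers, where $A$ is a rotation angle read off from its Jacobian. A homeomorphism is a uniform limit of flows with $L\ge2$ layers if and only if an analogous angle is at most $(L-1)\pi/2$. Approximating all $\kappa$-bi-Lipschitz maps to accuracy $\varepsilon$ takes $\frac2\pi(\kappa-\kappa^{-1})\log(1/\varepsilon)+O_\kappa(1)$ layers. On the cube of any dimension $d\ge2$, flows with $L+1$ layers are separated from flows with $L$ layers by an absolute constant, whatever their width.

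## 1 Introduction

Normalizing flows are widely used for density estimation, for sampling, and for learning invertible transformations. The most common designs compose *coupling layers*, which keep some coordinates and transform the others monotonically (Dinh et al., 2017; Müller et al., 2019; Durkan et al., 2019), or the related *autoregressive layers* (Papamakarios et al., 2017). A flow can be enlarged by adding layers or by widening the networks inside them. For ordinary networks, enough width compensates for lack of depth. For flows this is less clear, because a layer keeps its triangular form at any width.

We focus on flows as approximators of invertible maps. Teshima et al. (2020) proved that, on compact sets, a diffeomorphism is a finite composition of single-coordinate layers and affine maps. They give no bound on the number of factors, and Lyu et al. (2022) note that this number is difficult to evaluate. Our question is the following.

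> Given an invertible map, how many layers are needed to represent or approximate it when the width is unlimited?

In two dimensions, the answer is **one layer for each quarter turn of the level curves of the target's coordinates**, plus an explicit constant. It is easy to see that rotation forces depth. Our main point is the converse: rotation is the only obstruction. Stretching, folding and lack of smoothness cost no further layers.

**Contributions and Roadmap.** Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 states the exact depth of a diffeomorphism (Theorem 1) and characterizes the uniform limits of flows of each depth (Theorem 2). It then gives a sharp rate for bi-Lipschitz targets (Theorem 3), a strict depth hierarchy on the cube in every dimension (Theorem 4), and bounds that match up to constant factors for planar Real NVP and residual flows (Theorem 5). Section 5 works out an example.

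## 2 Related work

### 2.1 Expressive power of normalizing flows

The universality results of Teshima et al. (2020) and Lyu et al. (2022) let the depth depend on the target without determining it. A recent paper on spline couplings (arXiv:2612.24616) obtains a common depth for a class of targets with uniform geometric bounds. It does so by taking a maximum over a finite net, so the depth is not explicit.

Koehler et al. (2021) show that three affine coupling layers approximate distributions in Wasserstein distance, and that four cannot represent all linear maps exactly. Their lower bound for large depth restricts the number of parameters per layer and the Lipschitz constant. Kong and Chaudhuri (2020) prove depth lower bounds for particular parametric layers. Our bounds apply at every depth and restrict neither parameters nor conditioning.

### 2.2 Rotation of planar maps

Compositions of maps that change one coordinate appear in a question of Ulam. Eggleston (1955) showed that, with no bound on their length, they are uniformly dense among homeomorphisms of the square that fix the boundary, but not among homeomorphisms of the plane.

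The winding of pairs of points is a standard invariant (Gambaudo and Ghys, 1997). Spirals were used to bound factorization length by Freedman and He (1988), and the sharp rotation rate of bi-Lipschitz maps is due to Gutlyanskiĭ and Martio (2001).

The closest analogue of our formula is the theorem of Wiest (2011), which reads the Garside length of a braid from the winding of its curve diagram. Our constructions use two classical ideas. One is Smale's (1959) passage from direction fields to diffeomorphisms of the square. The other is Lindelöf's application of the maximum principle to chord directions of a conformal map (see Pommerenke, 1992, Chapter 3).

## 3 Background

### 3.1 Requirements on the target

We identify $\mathbb R^2$ with $\mathbb C$ and put $Q=[0,1]^2$. The uniform norm is written $\|\cdot\|$.

Let $\mathcal H$ be the group of homeomorphisms $f=(f_1,f_2)$ of $Q$ that map each side onto itself. Let $\mathcal D\subset\mathcal H$ consist of the maps that are smooth up to the boundary with nonvanishing Jacobian. A map is *$\kappa$-bi-Lipschitz* if it and its inverse are both $\kappa$-Lipschitz.

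### 3.2 Layers and depth

**Definition 1.** A *coupling layer* is a map in $\mathcal H$ of the form $(\tau(x,y),y)$ or $(x,\tau(x,y))$. An *autoregressive layer* is a map in $\mathcal H$ of the form $(\tau(x,y),\sigma(y))$ or $(\sigma(x),\tau(x,y))$. A *flow of depth $L$* is a composition of $L$ layers. A *smooth coupling flow* uses only coupling layers in $\mathcal D$.

Each output of a layer is increasing in the corresponding input. Spline couplings on a box are of this form.

Our approximation lower bounds hold for all autoregressive flows, while our constructions are smooth coupling flows. The approximation results therefore apply to any parametrized family of layers that approximates smooth coupling layers uniformly.

### 3.3 Flows on the whole plane

Some architectures do not preserve a box. An *affine coupling* is a map $(e^{s(y)}x+t(y),y)$ with $s,t$ continuous, or the same with the coordinates exchanged. A *residual block* is a map $z+u(z)$ with $\operatorname{Lip}(u)<1$ (Behrmann et al., 2019). For these architectures we allow invertible affine maps before, between and after the layers at no cost.

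## 4 Topological properties of maps computed by flows

We measure how far the level curves of $f_1$ and $f_2$ turn away from the coordinate directions. Angles are real numbers, so full turns are counted. All proofs are in Appendix B.

### 4.1 Rotation based on level curves

**Definition 2 (Gradient rotation).** For $f\in\mathcal D$, let $\alpha_1^f,\alpha_2^f:Q\to\mathbb R$ be the continuous functions that vanish at the origin and satisfy
$$\nabla f_1=|\nabla f_1|\,e^{i\alpha_1^f},\qquad \nabla f_2=|\nabla f_2|\,ie^{i\alpha_2^f}.$$
Put $A(f)=\min\{\|\alpha_1^f\|,\|\alpha_2^f\|\}$.

For maps without derivatives we use chords. A *pair* is an ordered pair of distinct points.

**Definition 3 (Chord rotation).** For $f\in\mathcal H$, let $W_f(p,q)$ be the continuous branch of
$$\arg\frac{f(q)-f(p)}{q-p}$$
that vanishes on pairs in the bottom side of $Q$. For $k=1,2$ put
$$\rho_k(f)=\sup\{|W_f(p,q)|:\ p\ne q,\ f_k(p)=f_k(q)\},$$
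and let $\rho(f)=\min\{\rho_1(f),\rho_2(f)\}\in[0,\infty]$.

**Lemma 1.**

- (a) For $f\in\mathcal D$, $|\alpha_1^f-\alpha_2^f|<\pi/2$ everywhere. Also $\alpha_1^f=0$ on the vertical sides and $\alpha_2^f=0$ on the horizontal sides.
- (b) For $f\in\mathcal H$, the branch $W_f$ exists. On pairs in $\partial Q$ it is the principal value.
- (c) $W_{g\circ f}(p,q)=W_f(p,q)+W_g(f(p),f(q))$.
- (d) Suppose $\|f-g\|\le\varepsilon\le1/8$ and $|g(q)-g(p)|\ge4\varepsilon$. Then $W_f(p,q)-W_g(p,q)$ is the principal argument of $\frac{f(q)-f(p)}{g(q)-g(p)}$, and its absolute value is at most $\pi/6$.

### 4.2 Main theorems

**Theorem 1 (Exact depth).** Let $f\in\mathcal D$ not be a coupling layer. The least depth of a smooth coupling flow equal to $f$ is
$$\left\lfloor\frac{2A(f)}\pi\right\rfloor+2 .$$

**Theorem 2 (Uniform limits).** For $f\in\mathcal H$ and $L\ge2$, the following are equivalent.

1. $f$ is a uniform limit of smooth coupling flows of depth $L$.
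2. $f$ is a uniform limit of autoregressive flows of depth $L$.
3. $\rho(f)\le(L-1)\pi/2$.

In particular, a fixed depth achieves every accuracy if and only if $\rho(f)$ is finite.

### 4.3 Applications to flow architectures

When $\rho(f)$ is infinite, the depth must grow with the accuracy. For bi-Lipschitz targets we find the worst-case growth up to a bounded additive term.

**Theorem 3.** Fix $\kappa>1$. Let $L_\kappa(\varepsilon)$ be the least $L$ such that every $\kappa$-bi-Lipschitz $f\in\mathcal H$ is within uniform distance $\varepsilon$ of a flow of depth $L$. For smooth coupling flows and for autoregressive flows alike,
$$L_\kappa(\varepsilon)=\frac2\pi\Big(\kappa-\frac1\kappa\Big)\log\frac1\varepsilon+O_\kappa(1)\qquad(\varepsilon\to0).$$

On $[0,1]^d$, an autoregressive layer is a homeomorphism that is triangular in some ordering of the coordinates, with each output an increasing bijection of $[0,1]$ in its own input. The ordering may change from layer to layer. This includes coupling layers with arbitrary masks.

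**Theorem 4 (Strict hierarchy).** For all $d\ge2$ and $L\ge2$, there is a smooth coupling flow on $[0,1]^d$ of depth $L+1$ whose uniform distance from every autoregressive flow of depth $L$ exceeds $2/25$.

The same invariant governs the architectures of Section 3.3.

**Theorem 5.** Choose either affine couplings or residual blocks. For $f\in\mathcal H$, let $\ell(f)$ be the least $L$ such that $f$ is a uniform limit on $Q$ of flows with $L$ such layers, or $\infty$ if there is none. Then
$$\frac{\rho(f)}{3\pi}-1\ \le\ \ell(f)\ \le\ 36\Big(\frac{\rho(f)}\pi+1\Big).$$

Finally, a flow followed by a threshold is a classifier, and we can describe its decision boundaries. Call a smooth embedded arc a *crossing arc* if it runs from the bottom side of $Q$ to the top side, meets both perpendicularly away from the corners, and otherwise lies in the interior. Write its unit tangent as $ie^{i\varphi}$, with $\varphi$ continuous and zero at the bottom. We call $\varphi$ its *tangent angle*.

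**Corollary 1.** For $L\ge1$, a crossing arc equals $\{g_1=1/2\}$ for some smooth coupling flow $g$ of depth $L$ if and only if $\max|\varphi|<L\pi/2$.

## 5 Example: twist maps

Let $z_0$ be the center of $Q$ and let $0<r_0<1/2$. Let $\theta$ be continuous and nonincreasing, equal to $\Theta$ on $[0,r_0]$ and to $0$ on $[1/2,\infty)$. The *twist* with profile $\theta$ is
$$T(z_0+re^{i\phi})=z_0+re^{i(\phi+\theta(r))}.$$
It winds a line through $z_0$ into two interleaved spirals.

**Proposition 1.**

- (a) Every $g\in\mathcal H$ with $\|g-T\|\le r_0/5$ has $\rho(g)\ge\Theta-\pi/6$.
- (b) If $\theta$ is smooth, then $-\Theta\le\alpha_k^T<\pi$ for $k=1,2$. If also $\Theta\ge\pi$, then $A(T)=\Theta$.

Thus a smooth twist by $n\ge1$ full turns needs exactly $4n+2$ layers. With $4n$ layers the error exceeds $r_0/5$ at any width.

## 6 Conclusion

For maps of the square, one rotation angle determines the number of coupling layers, both for exact representation and for uniform approximation. The exact formulas are two-dimensional. In higher dimensions we prove only the hierarchy of Theorem 4, for flows that preserve the cube. Appendix C discusses these limits.

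## A Mathematical background

### A.1 Plane topology

**Poincaré–Bendixson.** A smooth vector field without zeros on a neighborhood of $Q$ has no half-orbit that stays in $Q$ forever. Such a half-orbit would yield a closed orbit in $Q$, and a closed orbit encloses a zero.

**Turning tangents.** Along a positively oriented, piecewise smooth simple closed curve without cusps, the turning of the tangent and the exterior angles sum to $2\pi$.

**Pairs.** Chord direction is a homotopy equivalence from the space of pairs in $Q$, or in $\mathbb C$, to the circle. For $\delta\le1/2$, the pairs in $Q$ at distance at least $\delta$ form a connected set: shrink the chord to length $\delta$, move its midpoint to $z_0$, and rotate.

### A.2 Conformal maps

A Jordan domain with four marked boundary points is the conformal image of a rectangle. The map extends to a homeomorphism of the closures that sends the corners to the marked points.

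There is an absolute constant $C\ge2$ such that every injective holomorphic $F$ on the unit disc satisfies the following (Duren, 1983, Chapter 2; Pommerenke, 1992, Chapters 1 and 4).

- **Koebe.** For $|\zeta|\le1/2$, $\big|\log\frac{F(\zeta)-F(0)}{\zeta F'(0)}\big|\le C$, with the branch that vanishes at $0$.
- **Prawitz.** The boundary values satisfy $\int_0^{2\pi}|F(e^{it})-F(0)|^{1/4}\,dt\le C|F'(0)|^{1/4}$.
- **Gehring–Hayman.** If $S$ is a hyperbolic geodesic segment and $S'$ is any arc in the disc with the same endpoints, then $\operatorname{diam}F(S)\le C\operatorname{diam}F(S')$.

## B Proofs

Conjugation by $(x,y)\mapsto(y,x)$ exchanges the coordinates and negates all angles. So each statement about the first coordinate has a counterpart for the second.

### B.1 Proof of Lemma 1

(a) We have $\det Df=|\nabla f_1||\nabla f_2|\cos(\alpha_2^f-\alpha_1^f)$. The determinant never vanishes and the difference of angles is zero at the origin, which gives the inequality.

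On each vertical side, $\nabla f_1$ is a positive real number, so $\alpha_1^f$ is a constant multiple of $2\pi$. The same holds for $\alpha_2^f$ on each horizontal side. The constants vanish on the left and bottom sides. The inequality at the corners $(1,0)$ and $(0,1)$ shows that the other two vanish.

(b) For $s\in[0,1]$, the map $(1-s)\,\mathrm{id}+sf$ is an increasing bijection of each side, so it is injective on $\partial Q$. Hence the quotient in Definition 3 is never a negative real on boundary pairs, and its principal argument is continuous there.

Boundary pairs form a connected set. This set contains the loop of pairs $(p,2z_0-p)$, which generates the fundamental group of the space of all pairs. The principal argument therefore extends to a continuous branch on all pairs.

(c) Both sides are continuous branches of the same argument, and both vanish on pairs in the bottom side.

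(d) The pairs with $|g(q)-g(p)|\ge4\varepsilon$ form a connected set that contains a pair in the bottom side. On this set the quotient is within $1/2$ of $1$. Its principal argument is thus continuous and at most $\pi/6$ in absolute value. It agrees with $W_f-W_g$ modulo $2\pi$, and exactly at the bottom pair, hence on the whole set. ∎

### B.2 Proof of Theorem 1

The first lemma is Smale's construction.

**Lemma 2.** Let $\varphi:Q\to\mathbb R$ be smooth, with $\varphi=0$ on the vertical sides and $|\varphi|<\pi/2$ on the horizontal sides. Then some $g\in\mathcal D$ has $\alpha_1^g=\varphi$. The level curves of $g_1$ are the orbits of the field $ie^{i\varphi}$.

*Proof.* Extend the field smoothly to a neighborhood of $Q$, and let $\Phi^s$ be its flow. The vertical sides are orbits. The field crosses the bottom and the top strictly upward. By Poincaré–Bendixson, every orbit in $Q$ runs from the bottom to the top in finite time.

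By transversality, the travel time $T(c)$ from $(c,0)$ is smooth in $c$. So $h(c,t)=\Phi^{tT(c)}(c,0)$ is a smooth bijection of $Q$ that preserves each side. Its Jacobian is positive, because the flow carries the positively oriented frame $(1,ie^{i\varphi})$ at the bottom to positively oriented frames.

Put $g=h^{-1}$. Then $\nabla g_1$ is a nonzero real multiple of $e^{i\varphi}$. The continuous function $\alpha_1^g-\varphi$ takes values in $\pi\mathbb Z$ and vanishes at the origin, so it is zero. ∎

**Lemma 3.** If $f,g\in\mathcal D$ and $|\alpha_1^f-\alpha_2^g|<\pi/2$ everywhere, then $(f_1,g_2)\circ f^{-1}$ is a smooth coupling layer. In particular, $(f_1,g_2)\in\mathcal D$.

*Proof.* The map has the form $(c,t)\mapsto(c,\tau(c,t))$, with $\tau(c,0)=0$ and $\tau(c,1)=1$. The vector $\partial_tf^{-1}$ is a positive multiple of $ie^{i\alpha_1^f}$. Hence $\partial_t\tau$ is a positive multiple of $\cos(\alpha_2^g-\alpha_1^f)>0$. ∎

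**Lemma 4.** Let $f\in\mathcal D$, $k\in\{1,2\}$ and $m\ge1$, with $\|\alpha_k^f\|<m\pi/2$. Then $f_k$ is the $k$-th coordinate of a smooth coupling flow of depth $m$, and $f$ is a smooth coupling flow of depth $m+1$.

*Proof.* Two elements of $\mathcal D$ with a common coordinate differ by one smooth coupling layer, so the first claim implies the second. We use induction on $m$, and by symmetry take $k=1$.

For $m=1$, Lemma 3 with $g=\mathrm{id}$ shows that $(f_1,y)\in\mathcal D$. This map is a coupling layer.

Let $m\ge2$. By Lemma 1(a) and the hypothesis, we can choose $b<\pi/2$ with
$$b>\max_{\partial Q}|\alpha_1^f|,\qquad \|\alpha_1^f\|-b<(m-1)\pi/2 .$$
Let $\sigma$ be a mollification of $s\mapsto\operatorname{sign}(s)\max\{|s|-b,0\}$, and put $\varphi=\sigma\circ\alpha_1^f$. If the mollification radius is small enough, then
$$\varphi=0\text{ on }\partial Q,\qquad|\varphi-\alpha_1^f|<\pi/2,\qquad\|\varphi\|<(m-1)\pi/2 .$$

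The counterpart of Lemma 2 gives $g\in\mathcal D$ with $\alpha_2^g=\varphi$. By Lemma 3, $\tilde f=(f_1,g_2)$ belongs to $\mathcal D$, and $\alpha_2^{\tilde f}=\varphi$. By the induction hypothesis, $\tilde f$ is a smooth coupling flow of depth $m$. ∎

*Proof of Theorem 1.* Composing $g\in\mathcal D$ with a further smooth coupling layer leaves one of $\alpha_1^g,\alpha_2^g$ unchanged. By Lemma 1(a), the other differs from it by less than $\pi/2$. Starting from the identity, a smooth coupling flow $g$ of depth $m\ge1$ therefore satisfies
$$\|\alpha_1^g\|<m\pi/2\quad\text{and}\quad\|\alpha_2^g\|<m\pi/2. \tag{1}$$

If $f$ has depth $L\ge2$, it shares a coordinate with a flow of depth $L-1$, so $A(f)<(L-1)\pi/2$. Conversely, this inequality gives depth $L$ by Lemma 4. The least such $L$ is $\lfloor2A(f)/\pi\rfloor+2$. ∎

### B.3 Proof of Theorem 2

We begin with the lower bound, which needs no derivatives.

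**Lemma 5.** An autoregressive flow $g$ of depth $L\ge1$ has $\rho(g)\le(L-1)\pi/2$.

*Proof.* Say that a layer has type $k$ if its $k$-th output depends only on its $k$-th input. Such a layer preserves the sign of the $k$-th component of every chord. If that component is zero, it preserves the direction of the chord. So it never reverses a chord, and its function $W$ is the principal value everywhere.

Put $\Lambda_1=\frac\pi2+\pi\mathbb Z$ and $\Lambda_2=\pi\mathbb Z$. Follow the real-valued angle of a chord through the layers, using Lemma 1(c). A layer of type $k$, or its inverse, leaves an angle in $\Lambda_k$ unchanged. It keeps any other angle in the same component of $\mathbb R\setminus\Lambda_k$.

Let the last layer have type $k$, and let $g_k(p)=g_k(q)$. The final angle $\omega$ lies in $\Lambda_k$, so undoing the last layer does not change it. All components above are open intervals of length $\pi$ with endpoints in $\frac\pi2\mathbb Z$. By induction, after undoing $m\ge1$ further layers, the angle lies in $(\omega-m\pi/2,\ \omega+m\pi/2)$. Hence $|W_g(p,q)|\le(L-1)\pi/2$. ∎

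For the converse we must smooth a homeomorphism without adding rotation. The next statement also serves Theorem 3.

**Proposition 2.** Let $f\in\mathcal H$, and let $\mu$ be an increasing modulus of continuity for both $f$ and $f^{-1}$. Suppose that $R\ge\pi/2$, $\lambda\ge0$, and
$$|W_f(p,q)|\le R+\lambda\log\frac3{|p-q|}\qquad\text{whenever }f_1(p)=f_1(q). \tag{2}$$
For an integer $N\ge1$, put
$$\beta=\mu\big(C\mu(2/N)\big),\qquad w=\min\{|p-q|:|f(p)-f(q)|\ge1/N\}.$$
Then there is $g\in\mathcal D$ with $\|g-f\|\le2/N+8\beta$ and $\|\alpha_1^g\|<R'$, where

- (a) $R'=R$ if $\lambda=0$;
- (b) $R'=R+\lambda\log(1/w)+C'(1+\lambda)$ if $\lambda>0$, with $C'$ an absolute constant.

*Proof.* We call $f_2(p)$ the *height* of $p$.

**Step 1: smooth arcs with bounded tangent angle.** Fix $j\in\{1,\dots,N\}$, and let
$$\Omega=f^{-1}\big([\tfrac{j-1}N,\tfrac jN]\times[0,1]\big).$$
Let $\psi:[0,1]\times[0,M]\to\Omega$ be the conformal map that matches corresponding corners. Every vertical segment has an image of length at least $1$. By Cauchy–Schwarz, $1\le M\operatorname{area}(\Omega)\le M$.

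The top and bottom of $\Omega$ lie in the horizontal sides of $Q$. By repeated Schwarz reflection, $\psi$ extends to a continuous injection of the strip $S=[0,1]\times\mathbb R$, conformal in its interior. It satisfies $\psi(\bar z)=\overline{\psi(z)}$ and $\psi(z+2iM)=\psi(z)+2i$.

For $z\in S$ and $\eta>0$, consider
$$G(z,\eta)=\log\frac{\psi(z+i\eta)-\psi(z)}i .$$
Let $U_n$ be the convex set where $\operatorname{Im}z\le nM\le\operatorname{Im}z+\eta$. On $U_n$ the expression inside the logarithm has positive real part. Consecutive sets $U_n$ overlap, so one continuous branch of $G$ is principal on all of them. We use this branch. It has period $2iM$ in $z$ and satisfies $G(\bar z-i\eta,\eta)=\overline{G(z,\eta)}$.

We claim that, for $\eta\le1/4$,
$$|\operatorname{Im}G(z,\eta)|+\lambda\operatorname{Re}G(z,\eta)\le R+\lambda\log3. \tag{3}$$

First let $z\in\partial S$. If $(z,\eta)$ lies in some $U_n$, then $|\operatorname{Im}G|<\pi/2\le R$. The chord lies in two adjacent unit squares, so its length is below $3$, and (3) holds.

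Otherwise, by the symmetries of $G$, we may assume $0\le\operatorname{Im}z<\operatorname{Im}z+\eta\le M$. On this set, for either boundary line and for any $\eta$,
$$\operatorname{Im}G(z,\eta)=-W_f(\psi(z),\psi(z+i\eta)).$$
Indeed, $f$ maps the chord to an upward vertical chord, so the two sides agree modulo $2\pi$. Both are continuous, and both are principal values when $\operatorname{Im}z=0$ and $\eta=M$, by Lemma 1(b). So (2) gives (3) on $\partial S$.

The functions $\pm\operatorname{Im}G+\lambda\operatorname{Re}G$ are harmonic and periodic in $z$. The maximum principle gives (3) on all of $S$.

Let $\gamma_j$ be the arc $t\mapsto\psi(\frac12+it)$ for $0\le t\le M$. It is a crossing arc, and its tangent angle is $\arg\psi'=\lim_{\eta\to0}\operatorname{Im}G$.

If $\lambda=0$, then (3) gives $|\arg\psi'|\le R$ in the interior of $S$. This harmonic function vanishes on the real axis, so the inequality is strict by the strong maximum principle.

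If $\lambda>0$, take $\operatorname{Re}z=1/2$. Koebe's estimate on the disc of radius $1/2$ about $z$ gives $G(z,1/4)=\log\psi'(z)+O(1)$. Next, map the unit disc conformally onto the interior of $S$ with $0\mapsto z$. The two boundary lines correspond to two half circles. By Prawitz's estimate, the image under $\psi$ of each line contains a point within $O(|\psi'(z)|)$ of $\psi(z)$.

These two images are at distance at least $w$, since folding the reflected squares back onto $Q$ does not increase distances. So $w=O(|\psi'(z)|)$. Inserting both estimates into (3) bounds $|\arg\psi'(z)|$ by $R+\lambda\log(1/w)+O(1+\lambda)$.

In either case, the tangent angle of $\gamma_j$ is less than $R'$ in absolute value.

**Step 2: the arcs hardly lose height.** Two points of $\gamma_j$ with the same height are joined, inside the image of the open strip, by a level arc of $f_2$ of diameter at most $\mu(1/N)$. The midline of $S$ is a hyperbolic geodesic. By Gehring–Hayman, the part of $\gamma_j$ between the two points has diameter at most $C\mu(1/N)$. So the height varies by at most $\beta$ on that part.

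If the height along $\gamma_j$ falls from $t$ to $t'<t$, then it was also equal to $t'$ before reaching $t$, because it starts at $0$. Hence $t-t'\le\beta$.

Let $\gamma_0$ and $\gamma_{N+1}$ be the left and right sides of $Q$. The arcs $\gamma_0,\dots,\gamma_{N+1}$ are disjoint and ordered from left to right. Along each of them, the height never falls by more than $\beta$.

**Step 3: straight crosscuts.** Let $B_j$ be the closed region between $\gamma_j$ and $\gamma_{j+1}$, for $0\le j\le N$. On $B_j$ we have $|f_1-j/N|\le1/N$.

Fix a positive multiple $t$ of $3\beta$ with $t<1-\beta$. Choose a point of height $t$ on each of the two arcs. These points are within $\mu(2/N)$ of each other. The segment between them contains a point equidistant from the two arcs. The largest open disc about this point that misses both arcs touches $\gamma_j$ at some $p$ and $\gamma_{j+1}$ at some $q$. We call $[p,q]$ the *crosscut at level $t$*.

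The disc lies within $2\mu(2/N)$ of a point of height $t$. So all heights on the crosscut lie in $[t-\beta,t+\beta]\subset(0,1)$, and the crosscuts of $B_j$ are disjoint from each other. The interior of a crosscut lies in the interior of $B_j$. It meets both arcs transversally, because they are tangent to the disc.

Let $\varphi_p,\varphi_q$ be the tangent angles at $p,q$. The crosscut leaves $\gamma_j$ to the right and reaches $\gamma_{j+1}$ from the left. So $\arg(q-p)$ has values $\vartheta_p,\vartheta_q$ with
$$|\vartheta_p-\varphi_p|<\pi/2,\qquad|\vartheta_q-\varphi_q|<\pi/2.$$

The crosscut divides $B_j$ into a lower and an upper piece. The theorem of turning tangents, applied to the lower piece, gives
$$2\pi=\tfrac\pi2+\varphi_q+\big(\tfrac\pi2+\vartheta_q-\varphi_q\big)+\big(\tfrac\pi2+\varphi_p-\vartheta_p\big)-\varphi_p+\tfrac\pi2 .$$
Hence $\vartheta_p=\vartheta_q$. Call the common value $\vartheta$.

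By Step 2, the height is at most $t+2\beta$ on the boundary of the lower piece. Since $f$ is a homeomorphism, $f_2$ has no interior local extremum, so this bound holds on the whole lower piece. Likewise, the height is at least $t-2\beta$ on the upper piece.

**Step 4: a direction field.** Choose a smooth $\varphi:Q\to\mathbb R$ such that:

- $|\varphi|<R'$ everywhere, and $|\varphi|<\pi/2$ on the horizontal sides;
- $\varphi$ equals the tangent angle on each $\gamma_j$;
- $|\varphi-\vartheta|<\pi/2$ on each crosscut.

These constraints are convex, so by a partition of unity it suffices to meet them locally. Near a point of an arc, use a smooth extension of its tangent angle. Near an interior point of a crosscut, use the constant $\varphi_p$. Near any other point, use $0$.

Lemma 2 gives $g^0\in\mathcal D$ with $\alpha_1^{g^0}=\varphi$. The arcs $\gamma_j$ are orbits of $ie^{i\varphi}$, so every other orbit stays in one region $B_j$. It can pass a crosscut only from the lower piece to the upper piece.

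Suppose that such an orbit reaches height $s>5\beta$. There is a crosscut at some level $t\in[s-5\beta,\,s-2\beta)$. The orbit is in its upper piece and stays there, so its later heights are at least $t-2\beta\ge s-7\beta$. Thus the height never falls by more than $7\beta$ along any orbit.

**Step 5: the coordinates.** Put $F=f\circ(g^0)^{-1}$. The running maximum $\bar F(c,t)=\max_{s\le t}F_2(c,s)$ is continuous and is within $7\beta$ of $F_2$. It is nondecreasing in $t$, from $0$ to $1$.

Its tensor-product Bernstein polynomials converge to it uniformly and are also nondecreasing in $t$ from $0$ to $1$. Take one of high degree, and form a convex combination with the function $t$, giving $t$ a small positive weight. The result is a smooth $\tau$ with
$$\partial_t\tau>0,\qquad\tau(c,0)=0,\qquad\tau(c,1)=1,\qquad\|\tau-F_2\|\le8\beta .$$

Each $\gamma_j$ is a level set $\{g^0_1=c_j\}$, with $0=c_0<\dots<c_{N+1}=1$. Choose an increasing diffeomorphism $\sigma$ of $[0,1]$ with $\sigma(c_j)=(j-\frac12)/N$ for $1\le j\le N$. The bound on $f_1$ in Step 3 gives $|\sigma(c)-F_1(c,t)|\le2/N$.

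The map $g=(\sigma,\tau)\circ g^0$ lies in $\mathcal D$, is within $2/N+8\beta$ of $f$, and has $\alpha_1^g=\varphi$. ∎

*Proof of Theorem 2.* Clearly 1 implies 2.

Assume 2, with flows $g^{(n)}\to f$. By Lemma 5 and passage to a subsequence, there is a $k$ with $\rho_k(g^{(n)})\le(L-1)\pi/2$ for all $n$. By Lemma 1(c), for any $g\in\mathcal H$,
$$\rho_k(g)=\sup\{|W_{g^{-1}}(p,q)|:p_k=q_k\}.$$
The inverses of $g^{(n)}$ converge uniformly to $f^{-1}$. By Lemma 1(d), their functions $W$ converge at each fixed pair. This proves 3.

Assume 3, and by symmetry let $\rho_1(f)\le R:=(L-1)\pi/2$. Proposition 2(a), with $N\to\infty$, gives maps $g\in\mathcal D$ converging to $f$ with $\|\alpha_1^g\|<R$. By Lemma 4 they are smooth coupling flows of depth $L$. This proves 1. ∎

### B.4 Proof of Proposition 1

(a) Scale the profile continuously from $0$ to $\theta$. By Lemma 1(d), $W$ varies continuously at each fixed pair. Hence $W_T=\Theta$ on pairs in the disc of radius $r_0$ about $z_0$.

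Put $\varepsilon=r_0/5$. Choose $p,q$ with $g(p)=z_0$ and with $g(q)$ equal to $z_0+4\varepsilon$ or $z_0+4i\varepsilon$. Then $T(p)$ and $T(q)$ lie in that disc, and so do $p$ and $q$. Lemma 1(d) gives $W_g(p,q)\ge\Theta-\pi/6$. The two choices of $q$ bound $\rho_2(g)$ and $\rho_1(g)$ respectively.

(b) The Jacobian of $T$ is the shear $e_r\mapsto e_r+r\theta'e_\phi$, $e_\phi\mapsto e_\phi$, followed by rotation through $\theta(r)$. Since $\theta'\le0$, the transposed shear turns each vector through an angle in $[0,\pi)$. This angle depends continuously on the point and vanishes where $r\ge1/2$.

Therefore $\alpha_k^T\in[-\theta(r),\,\pi-\theta(r))$, and $\alpha_k^T=-\Theta$ on the inner disc. ∎

### B.5 Proof of Theorem 3

We need a version of the rotation estimate of Gutlyanskiĭ and Martio (2001). We include a length–area proof.

**Lemma 6.** If $f\in\mathcal H$ is $\kappa$-bi-Lipschitz and $\lambda=\kappa-1/\kappa$, then for all pairs
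$$|W_f(p,q)|\le\lambda\log\frac3{|p-q|}+O_\kappa(1).$$

*Proof.* Extend $f$ to $\mathbb C$ by repeated reflection in the sides of $Q$. The extension is $\kappa$-bi-Lipschitz and moves each point by at most $\sqrt2$. The branch $W_f$ extends to all pairs in $\mathbb C$ and vanishes on real pairs. On the connected set $|p-q|\ge3$, the quotient defining it has positive real part, so $|W_f|<\pi/2$ there.

Fix $p,q$, and put $W=W_f(p,q)$ and $D=\log(3/|p-q|)$. Define
$$F(\zeta)=\log\big(f(p+e^\zeta)-f(p)\big),$$
with the branch for which $\operatorname{Im}(F(\zeta)-\zeta)=W_f(p,p+e^\zeta)$. This map induces an injection of the cylinder $\mathbb C/2\pi i\mathbb Z$. It is $\kappa^2$-Lipschitz and satisfies
$$|\operatorname{Re}F-\operatorname{Re}\zeta|\le\log\kappa,\qquad|dF|^2\le\kappa^2\det dF\quad\text{a.e.}$$

Let $Z$ be the part of the cylinder where $\log|p-q|\le\operatorname{Re}\zeta\le\log3$. By Cauchy–Schwarz and the area formula,
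$$\frac1{2\pi}\int_Z|dF|\le\kappa\sqrt{D(D+2\log\kappa)}\le\kappa(D+\log\kappa).$$

We may assume $W\neq0$. Foliate $Z$ by segments of slope $s=-\operatorname{sign}(W)/\kappa$. The average length of their images is at most $\sqrt{1+\kappa^2}\,(D+\log\kappa)$.

Along each segment, $F$ changes by $D+i(sD-W)+O_\kappa(1)$. So each image has length at least
$$\sqrt{D^2+(D/\kappa+|W|)^2}-O_\kappa(1)\ \ge\ \frac{2D+\kappa|W|}{\sqrt{1+\kappa^2}}-O_\kappa(1).$$
Comparing the two bounds gives $\kappa|W|\le(\kappa^2-1)D+O_\kappa(1)$. ∎

*Proof of Theorem 3.* For the upper bound, Lemma 6 gives (2) with $R=O_\kappa(1)$. Apply Proposition 2(b) with $\mu(s)=\kappa s$. Then $\beta=2C\kappa^2/N$ and $w\ge1/(\kappa N)$.

Taking $N=\lceil(2+16C\kappa^2)/\varepsilon\rceil$ yields $g\in\mathcal D$ within $\varepsilon$ of $f$ with
$$\|\alpha_1^g\|\le\lambda\log(1/\varepsilon)+O_\kappa(1).$$
Lemma 4 gives the claimed depth.

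For the lower bound, take the twist with $r_0=5\varepsilon$ and $\theta(r)=\lambda\log\frac1{2r}$ on $[r_0,1/2]$. Almost everywhere, its Jacobian is a rotation times a shear of slope $0$ or $-\lambda$. A shear of slope $-\lambda$ has singular values $\kappa^{\pm1}$, so the twist is $\kappa$-bi-Lipschitz.

By Proposition 1(a) and Lemma 5, any flow of depth $L$ within $\varepsilon$ of it satisfies
$$(L-1)\frac\pi2\ge\lambda\log\frac1{10\varepsilon}-\frac\pi6 .\qquad∎$$

### B.6 Proof of Theorem 4

Take a smooth twist $T$ with $r_0=2/5$ and $\Theta=(L-\frac12)\pi/2$. Proposition 1(b) gives $\|\alpha_1^T\|<L\pi/2$. By Lemma 4, $T$ is a smooth coupling flow of depth $L+1$, and so is $T\times\mathrm{id}$ on $[0,1]^d$.

An autoregressive layer on the cube preserves the face $x_3=\dots=x_d=0$ and restricts there to an autoregressive layer of $Q$. So a flow of depth $L$ restricts to a map $g$ with
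$$\rho(g)\le(L-1)\pi/2<\Theta-\pi/6 .$$
Proposition 1(a) gives $\|g-T\|>2/25$. ∎

### B.7 Proof of Theorem 5

**Lower bound.** Fix a pair $(p,q)$. Choose a path of pairs in $Q$ that starts in the bottom side, ends at $(p,q)$, and has net chord turning at most $\pi$ in absolute value. For a continuous injection $g:Q\to\mathbb C$, let $\Delta(g)$ be the net turning of the image chord along this path. Then $\Delta(f)=\Delta(\mathrm{id})+W_f(p,q)$, and $\Delta$ is continuous under uniform convergence.

Affine couplings and residual blocks never reverse a chord. So each changes $\Delta$ by less than $2\pi$. A positive definite linear map changes $\Delta$ by less than $\pi$, and an isometry preserves $|\Delta|$.

By polar decomposition, a flow with $L$ layers and $L+1$ affine maps has
$$|\Delta|\le\pi+2\pi L+\pi(L+1).$$
If $f$ is a limit of such flows, then $|W_f(p,q)|\le3\pi(L+1)$.

**Upper bound.** By Theorem 2, $f$ is a limit of smooth coupling flows of depth at most $2\rho(f)/\pi+2$. It suffices to approximate each smooth coupling layer by 18 layers of the chosen kind.

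The straight-line isotopy from the identity to such a layer is generated by a time-dependent vector field along one axis. Extend this field with compact support. The layer then extends to a compactly supported diffeomorphism of the plane, say $a(x,y)=(\tau_y(x),y)$. Take any $B\ge1$ such that $a$ is supported in $[-B,B]^2$. We approximate $a$ on this square. Since $B$ is arbitrary, the approximations can be composed.

*Residual blocks.* Conjugation by $\operatorname{diag}(\eta,1)$ turns the Jacobian of $a$ into
$$\begin{pmatrix}\partial_x\tau&\eta\,\partial_y\tau\\0&1\end{pmatrix}.$$
Divide the conjugated map by $\sup\partial_x\tau\ge1$. For small $\eta$, the distance of its Jacobian from the identity is bounded by a constant below $1$. So one block suffices.

*Affine couplings.* We first approximate $\sigma\times\mathrm{id}$, where $\sigma$ is an increasing diffeomorphism of $\mathbb R$. As in Koehler et al. (2021), we shrink one coordinate to make room. The two affine couplings
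$$v=\eta y+\sigma(x),\qquad u=\frac{\sigma'(\sigma^{-1}(v))}\eta\,\big(x-\sigma^{-1}(v)\big)$$
satisfy $(v,-u)\to(\sigma(x),y)$ locally uniformly as $\eta\to0$.

Now cover $[-B,B]$ by finitely many intervals $J_j=[\frac jn-\frac2{3n},\frac jn+\frac2{3n}]$. Intervals whose indices have the same parity are disjoint. Choose continuous $\chi_0,\chi_1\ge0$ with sum $1$ on $[-B,B]$, such that $\chi_k$ is supported in the intervals of parity $k$.

For each $k$, choose a continuous function $m_k$ and an increasing diffeomorphism $\sigma_k$ such that, for all $j$ of parity $k$,
$$m_k=10Bj\ \text{ on }J_j,\qquad\sigma_k(x+10Bj)=\tau_{j/n}(x)+10Bj\ \text{ for }|x|\le4B .$$
This is possible because $\tau_{j/n}$ is the identity outside $[-B,B]$. Define
$$S_k=(x+m_k(y),\,y),\qquad G_k=S_k^{-1}(\sigma_k\times\mathrm{id})S_k,\qquad P_k=(x+2B\chi_k(y),\,y).$$
Then $G_k(x,y)=(\tau_{j/n}(x),y)$ for $|x|\le4B$ and $y\in J_j$ with $j$ of parity $k$. Consider
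$$a_n(x,y)=(G_1P_1G_1^{-1})(G_0P_0G_0^{-1})(x-2B,\,y).$$

On a horizontal line where $\chi_k=0$, the $k$-th factor is the identity. On any other line, it acts on the relevant range as translation by $2B\chi_k(y)$ conjugated by $\tau_{j/n}$, where $|j/n-y|<1/n$. Hence, uniformly on $[-B,B]^2$,
$$a_n(x,y)\to\big(\tau_y(\tau_y^{-1}(x-2B)+2B),\,y\big)=a(x,y).$$

Each of the four maps $G_k^{\pm1}$ is a locally uniform limit of flows with four affine couplings. Each $P_k$ is one affine coupling. The total is 18. ∎

### B.8 Proof of Corollary 1

If the arc is $\{g_1=1/2\}$, its tangent angle equals $\alpha_1^g$ along it. So necessity follows from (1).

For sufficiency, the theorem of turning tangents shows that $\varphi$ also vanishes at the top of the arc. By a partition of unity, extend $\varphi$ to a function on $Q$ that satisfies the hypotheses of Lemma 2 and has $\|\varphi\|<L\pi/2$.

Lemma 2 gives $g\in\mathcal D$ for which the arc is a level curve of $g_1$. Composing $g_1$ with an increasing diffeomorphism of $[0,1]$ makes this level $1/2$ and does not change $\alpha_1^g$. Now apply the first claim of Lemma 4. ∎

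## C Further discussions

### C.1 Approximation on average

The lower bounds concern uniform approximation of maps. They are consistent with shallow flows being universal in distribution.

They do constrain how a shallow flow can succeed in a weaker norm. An equicontinuous sequence on a cube that converges in $L^p$ to a continuous map converges uniformly. So, below the depth thresholds of Theorems 2 and 4, any sequence of flows that converges to the target in $L^p$ has unbounded Lipschitz constants.

### C.2 Limitations

We count layers. We do not bound the size of the networks inside them or their condition numbers.

The separation in Theorem 4 is detected on a two-dimensional face and uses the fact that layers preserve the cube. We claim nothing for unconstrained flows on $\mathbb R^d$ with $d\ge3$. There, chord directions form a simply connected sphere, and the angles used here are not defined.
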